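# Between Convexity and the Łojasiewicz Inequality: A Sharp Convergence Threshold for the Proximal Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaplan and Tichatschke proved convergence of the proximal point method for weakly convex functions that are convex on a low level set and have slope bounded away from zero above it. We study how far these two hypotheses can be relaxed together. Let $f$ be lower semicontinuous on $\mathbb R^n$, with minimum $0$ and a bounded level set $\{f\le\Delta\}$. For $0<t\le\Delta$, suppose that $f+\frac{\rho(t)}2\|\cdot\|^2$ is convex on the convex hull of $\{f\le t\}$ and that subgradients at level $t$ have norm at least $d(t)>0$, where $\rho$ and $d$ are nondecreasing. The case $\int_0dt/d(t)<\infty$ is the known Kurdyka–Łojasiewicz case. If this integral diverges and $\rho(t)/(t+d(t)^2/t)\to\infty$, however slowly, we construct such an $f\in C^2(\mathbb R^2)$ for which every proximal sequence with a non-optimal starting point and parameters bounded away from $0$ and $\infty$ accumulates on a whole circle. If $\rho(t)=O(t+d(t)^2/t)$ and $d(t)/t^\beta$ is monotone near $0$ for each $\beta\in(0,1]$, then all such sequences starting in $\{f\le\Delta\}$ have finite length, for every $n$.

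**Key words:** Kurdyka–Łojasiewicz inequality, Nonconvex optimization, Proximal point methods, Self-contracted curves, Weak convexity

## 1. Introduction

The proximal point method, which goes back to Martinet [12] and Rockafellar [16], treats the minimization of a lower semicontinuous function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ through the auxiliary problems

$$u^{i+1}\in\operatorname{Arg}\min_{u\in\mathbb R^n}\Big\{f(u)+\frac{\chi_i}2\|u-u^i\|^2\Big\},\qquad 0<\underline\chi\le\chi_i\le\bar\chi<\infty. \tag{1.1}$$

Any sequence satisfying (1.1) will be called a *proximal sequence*. We normalize $\min f=0$ and write $\Omega_t=\{u:f(u)\le t\}$ and $U^*=\Omega_0$.

Kaplan and Tichatschke [10] studied nonconvex functions that become convex, on a convex set containing the initial level set, when a quadratic term is added. Their Theorem 3 gives convergence of the whole sequence to a point of $U^*$ under two further hypotheses. The function must be convex on a convex level set $\Omega_{c_0}$, and its subgradients must be bounded away from zero between the level $c_0$ and the initial level.

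We ask what remains of this theorem when there is no such dividing level, so that the defect of convexity and the slope both tend to zero as $f\downarrow0$. To this end, fix $\Delta>0$ and nondecreasing functions

$$\rho:(0,\Delta]\to[0,\infty),\qquad d:(0,\Delta]\to(0,\infty).$$

Below, $\partial f$ is the Fréchet subdifferential and $\operatorname{co}$ denotes the convex hull.

ASSUMPTION A.

- (i) $U^*\neq\emptyset$, and $\Omega_\Delta$ is bounded;
- (ii) for each $t\in(0,\Delta]$, the function $f+\frac{\rho(t)}2\|\cdot\|^2$ is convex on $\operatorname{co}\Omega_t$;
- (iii) $\|y\|\ge d(f(u))$ whenever $0<f(u)\le\Delta$ and $y\in\partial f(u)$.

For $u^0\in\Omega_\Delta$, this assumption ensures $f(u^i)\to0$. Convergence of the iterates is well known in two extreme situations:

- $\rho=0$ near $0$, which is the convex case;
- the slope satisfies the Kurdyka–Łojasiewicz condition [3, 6]
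$$\int_0^\Delta\frac{dt}{d(t)}<\infty. \tag{1.2}$$

We show that, when (1.2) fails, the threshold for convergence is

$$\rho(t)=O\Big(t+\frac{d(t)^2}{t}\Big)\qquad(t\downarrow0). \tag{1.3}$$

To be precise, call $d$ *regular* if, for each $\beta\in(0,1]$, the function $d(t)/t^\beta$ is monotone on some interval $(0,t_\beta)$. Products of powers of $t$ and of iterated logarithms are regular.

- If $d$ is regular and (1.3) holds, with any constant, then all proximal sequences starting in $\Omega_\Delta$ have finite length (Theorem 1).
- If (1.2) fails and $\rho$ exceeds $t+d(t)^2/t$ by a factor tending to infinity, then a single $C^2$ function on the plane satisfies Assumption A and makes the method diverge from every non-optimal starting point, for every choice of parameters in (1.1). No regularity of $d$ is needed here (Theorem 2).

For regular $d$, this gives a necessary and sufficient condition whenever $\rho(t)/(t+d(t)^2/t)$ has a finite or infinite limit. The condition is the same in all dimensions $n\ge2$ (Theorem 3).

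Section 2 contains the statements and their proofs. Section 3 compares them with earlier convergence results and counterexamples, and identifies the ideas borrowed from there.

## 2. Proximal point method under level-dependent assumptions

Let Assumption A hold, and let $B(x,r)$ denote a closed ball. Condition (ii) has two immediate consequences. If $0<f(u)\le\Delta$, $y\in\partial f(u)$ and $f(v)\le f(u)$, then

$$(y,v-u)\le f(v)-f(u)+\frac{\rho(f(u))}2\|v-u\|^2. \tag{2.4}$$

Moreover, since $f+\frac{\rho(t)}2\|\cdot-x\|^2$ is convex on $\operatorname{co}\Omega_t$,

$$f\le t+\frac{\rho(t)}2r^2\quad\text{on }\operatorname{co}\big(\Omega_t\cap B(x,r)\big). \tag{2.5}$$

Condition (iii) yields a standard error bound (cf. [5, 6]), whose proof we include for completeness.

PROPOSITION 1. *If $0<t\le t'\le\Delta$ and $x\in\Omega_{t'}$, then*

$$\operatorname{dist}(x,\Omega_t)\le\int_t^{t'}\frac{ds}{d(s)}.$$

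*Proof.* Suppose that $h=f(x)-t>0$. Take $0<r<\operatorname{dist}(x,\Omega_t)$ and $q>1$, and let $z$ minimize

$$\max\{f(\cdot)-t,0\}+h\big(\|\cdot-x\|/r\big)^q .$$

Comparison with $x$ gives $\|z-x\|\le r$ and $t<f(z)\le f(x)$. Hence $f>t$ near $z$, and $\partial f(z)$ contains a vector of norm at most $qh/r$. Thus $d(t)\le qh/r$. Letting $q\downarrow1$ and $r\uparrow\operatorname{dist}(x,\Omega_t)$, we get $\operatorname{dist}(x,\Omega_t)\le(t'-t)/d(t)$.

Apply this estimate successively between the levels of a partition of $[t,t']$, and let the mesh tend to zero. □

For a proximal sequence with $u^0\in\Omega_\Delta$, put

$$f_i=f(u^i),\qquad s_i=\|u^{i+1}-u^i\|,\qquad S(i,j)=s_i+\dots+s_{j-1}.$$

Directly from (1.1),

$$y^{i+1}:=\chi_i(u^i-u^{i+1})\in\partial f(u^{i+1}),\qquad f_i-f_{i+1}\ge\frac12\|y^{i+1}\|s_i\ge\frac{\|y^{i+1}\|^2}{2\bar\chi}, \tag{2.6}$$

$$s_i=\operatorname{dist}(u^i,\Omega_{f_{i+1}}). \tag{2.7}$$

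Relation (2.6) and condition (iii) imply $f_i\downarrow0$. Relation (2.7) and Proposition 1 imply

$$S(i,j)\le\int_{f_j}^{f_i}\frac{ds}{d(s)}\qquad\text{if }i\le j,\ f_j>0. \tag{2.8}$$

The next statement is purely geometric. It bounds the length of a sequence in which each point is almost separated from all later ones, with a margin that is a fraction $w$ of the current step. It will be essential that the admissible error is a *power* of $w$.

PROPOSITION 2. *For each $n$ there is $p=p(n)\ge1$ with the following property. Let $0<w\le\frac12$ and $x_0,\dots,x_N\in\mathbb R^n$. Let $L_i\ge\|x_{i+1}-x_i\|$ be positive numbers, and put $L(i,j)=L_i+\dots+L_{j-1}$. Suppose that vectors $\nu_i$ with $\|\nu_i\|\le1$ satisfy*

$$(\nu_i,x_j-x_i)\ge wL_i-w^pL(i,j),\qquad 0\le i<j\le N. \tag{2.9}$$

*Then $L(0,N)\le3w^{-p}\operatorname{diam}\{x_0,\dots,x_N\}$.*

*Proof.* We may assume $N\ge1$. Put $L=L(0,N)$ and

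$$\ell_i(x)=(\nu_i,x-x_i)-wL_i,\qquad H=\max\{-\ell_m(x_k):0\le m<N,\ 0\le k\le N\}.$$

Define $\theta_0=w/2$ and $\theta_n=(\theta_{n-1}/8)^{2n+2}/(3\,n!)$. We prove by induction on $n$ that

$$\ell_i(x_j)\ge-\theta_nL(i,j)\ \ \text{for all }i<j\quad\Longrightarrow\quad H\ge\theta_nL. \tag{2.10}$$

For $n=0$ the premise fails at $j=i+1$, so there is nothing to prove. Let $n\ge1$, $\theta=\theta_n$ and $\sigma=\theta_{n-1}/2$, so that $\theta\le\sigma\le w$.

For an interval $I=\{a,\dots,b-1\}$ write $L(I)=L(a,b)$. Call $I$ *flat* if some unit vector $q$ satisfies $|(\nu_i,q)|\le\sigma$ for all $i\in I$. If $I$ is flat and nonempty, project $x_a,\dots,x_b$ and the vectors $\nu_i$ onto $q^\perp$. This changes $\ell_i(x_j)$ by at most $\sigma\|x_j-x_i\|$, so the induction hypothesis applies to the projected data. Returning to the original data, we find $m\in I$ and $a\le k\le b$ with $\ell_m(x_k)\le-\sigma L(I)$. For a single index $i$, flat or not, we also have $\ell_i(x_i)\le-\sigma L_i$.

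Divide $\{0,\dots,N-1\}$, from left to right, into shortest non-flat intervals, called *blocks*, and a possibly empty flat remainder. A block $I=\{a,\dots,b-1\}$ consists of a flat interval and one more index, and one of these two parts carries at least half of $L(I)$. Hence there are $m=m(I)\in I$ and $z_I\in\{x_a,\dots,x_b\}$ such that

$$\ell_m(z_I)\le-\frac\sigma2L(I).$$

In particular, every block has $L(I)\le2H/\sigma$. The same bound holds for the remainder.

Since a block $I$ is not flat, we can successively select $n$ of its vectors $\nu_i$, each at distance more than $\sigma$ from the span of the preceding ones. Thus $P_I=\operatorname{co}(\{0\}\cup\{\nu_i:i\in I\})$ has volume at least $\sigma^n/n!$. Consequently,

$$E_I=\Big(1-\frac\sigma8\Big)\nu_m+\frac\sigma8P_I\subset P_I\subset B(0,1),\qquad\operatorname{vol}E_I\ge\frac{(\sigma^2/8)^n}{n!}.$$

For $j\ge b$ and $i\in I$, the premise of (2.10) gives

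$$(\nu_m,x_j-z_I)\ge\frac\sigma2L(I)-\theta L(a,j),\qquad(\nu_i,x_j-z_I)\ge-L(I)-\theta L(a,j).$$

Therefore

$$(e,x_j-z_I)\ge\frac\sigma4L(I)-\theta L(a,j)\qquad(e\in E_I,\ j\ge b). \tag{2.11}$$

On the other hand, $(\nu_i,x_j-x_i)\ge-H$ for all $i$ and $j$. Hence

$$(e,z_I-x_j)\le L(I)+H\le\frac{3H}\sigma\qquad(e\in E_I,\ 0\le j\le N). \tag{2.12}$$

Fix $e$, and let $I_1,\dots,I_r$ be the blocks, in increasing order, for which $e\in E_I$. Add the inequalities (2.11) with $I=I_l$ and $x_j=z_{I_{l+1}}$, $l<r$. Each $L_i$ occurs in at most two of the error terms. The left-hand sides add up to $(e,z_{I_r}-z_{I_1})$, which is bounded by (2.12). Using also $L(I_r)\le2H/\sigma$, we obtain

$$\sum_{I:\,e\in E_I}L(I)\le\frac4\sigma\Big(\frac{3H}\sigma+2\theta L\Big)+\frac{2H}\sigma\le\frac{16}{\sigma^2}(H+\theta L).$$

Integrate over $e\in B(0,1)$, a set of volume at most $2^n$. This gives

$$\sum_IL(I)\le n!\Big(\frac{16}{\sigma^2}\Big)^{n+1}(H+\theta L)=\frac{H+\theta L}{3\theta}.$$

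The remainder contributes at most $2H/\sigma\le H/(3\theta)$. Hence $L\le2H/(3\theta)+L/3$, which proves (2.10).

Finally, $\theta_n$ is a positive constant times a power of $w$. So there is $p=p(n)\ge 1$ with $w^p\le\theta_n\le w/2$ for all $w\le\frac12$. With this $p$, (2.9) implies $H\ge w^pL$. Taking $j=i+1$ in (2.9) gives $wL_i\le2\|x_{i+1}-x_i\|$, whence $H\le3\operatorname{diam}\{x_0,\dots,x_N\}$. □

THEOREM 1. *Let Assumption A hold. Suppose that either (1.2) is satisfied, or $d$ is regular and (1.3) is satisfied. Then every proximal sequence with $u^0\in\Omega_\Delta$ has finite length and converges to a point of $U^*$.*

*Proof.* If $f_i=0$ for some $i$, the sequence is constant from then on. So assume $f_i>0$ for all $i$; then also $s_i>0$. It suffices to bound the length, since the limit then lies in $U^*$ by lower semicontinuity. Under (1.2) the bound follows from (2.8). We may therefore assume that (1.2) fails, that $d$ is regular and that (1.3) holds.

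*Step 1: normalization.* Take $p$ from Proposition 2, and put

$$\gamma=\frac1{2p+4},\qquad\lambda(t)=\frac t{d(t)}.$$

We may decrease $\Delta$ and discard finitely many iterates. We claim that we can arrange, for some $M\ge2$ and all $0<t\le s\le\Delta$, that

$$\lambda(t)\le\lambda(s)\le\lambda(t)\Big(\frac st\Big)^{\gamma/2},\qquad\rho(t)\le\frac{Mt}{\lambda(t)^2}. \tag{2.13}$$

First suppose that $\rho(t)\le Ct$ near $0$. If $f(u)=t$, $y\in\partial f(u)$ and $r=\operatorname{dist}(u,U^*)$, then (2.4) gives $\|y\|\ge t(1/r-Cr/2)$. By compactness, $r\to0$ uniformly as $t\to0$. Thus (iii) holds near $0$ with $d(t)=t$, and after this replacement (2.13) holds with $\lambda\equiv1$.

Otherwise, (1.3) shows that $d(t)/t$ is unbounded near $0$. By regularity, $\lambda$ is then nondecreasing near $0$, and (1.3) becomes the last inequality in (2.13). The function $d(t)/t^{1-\gamma/2}$ cannot be nonincreasing near $0$, because that would imply (1.2). So it is nondecreasing, which gives the remaining inequality.

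Now fix the constants

$$A=\frac{2M}\gamma,\qquad c=\frac{2^{-p}}M,\qquad Q=\max\{16A^2,\,12(2/c)^p\},\qquad w=\frac c{2Q},$$

$$D=\operatorname{diam}\Omega_\Delta,\qquad R_0=Q^{p+1}\big(Q\lambda(\Delta)+D\big).$$

By (2.13), $\rho(t)=O(t^{1-\gamma})\to0$. After discarding more iterates, we have $2t+\rho(t)R_0^2\le\Delta$ for all $t\le f_0$.

For such $t$ and for $\lambda(t)\le r\le R_0$, put $t_r=t+\rho(t)r^2/2$. Then $2t_r/t\le2M(r/\lambda(t))^2$, and (2.13) yields

$$\int_t^{2t_r}\frac{ds}{d(s)}\le\frac2\gamma\lambda(t)\Big(\frac{2t_r}t\Big)^{\gamma/2}\le A\lambda(t)\Big(\frac r{\lambda(t)}\Big)^\gamma. \tag{2.14}$$

*Step 2: progress over a group of steps.* Let $i<j$, and write $t=f_j$, $\lambda=\lambda(t)$ and $S=S(i,j)$. Suppose that

$$S(i+1,j)<Q\lambda\le S. \tag{2.15}$$

Put $R=Q^{p+1}S$, so that $\lambda\le R\le R_0$. By the choice of $\gamma$ and $Q$,

$$A\lambda(R/\lambda)^\gamma\le AQ^{(p+2)\gamma-1}S\le S/4. \tag{2.16}$$

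In particular, by Proposition 1, each point of $\Omega_{t_R}$ is within $S/4$ of $\Omega_t$. We claim that

$$h:=\operatorname{dist}(u^i,\Omega_{t_R})\ge wS. \tag{2.17}$$

If $s_i\ge S/2$, then (2.7) gives $\operatorname{dist}(u^i,\Omega_t)\ge S/2$. Hence $h\ge S/4\ge wS$.

If $s_i<S/2$, then $S<2Q\lambda$ by (2.15), and it suffices to prove $h\ge c\lambda$. Assume that $h<c\lambda$, and choose $z\in\Omega_{t_R}$ with $\|u^i-z\|=h$. Let $k$ be the first index with $k\ge i$ and $f_k\le2t_R$. Then $k\le j$, and (2.8), (2.14), (2.16) give $S(k,j)\le S/4$. In particular, $k>i$.

We show by induction that $u^i,\dots,u^{k-1}\in B(z,h)$. Let $i\le m\le k-2$ and $u^m\in B(z,h)$. Since $f(z)<f_{m+1}/2$, (2.7) gives $s_m\le h$, so $\|u^{m+1}-z\|\le2h$. By (2.4) and (2.13),

$$(y^{m+1},z-u^{m+1})\le f_{m+1}\Big(-\frac12+\frac{2Mh^2}{\lambda^2}\Big)\le0.$$

Thus $\|u^{m+1}-z\|\le\|u^m-z\|\le h$, as required.

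Put $\nu_m=(u^{m+1}-u^m)/s_m$. For $i\le m<l\le k-1$, inequality (2.4), condition (iii) and the bound $\rho(f_{m+1})/d(f_{m+1})\le M/\lambda$ give

$$(\nu_m,u^l-u^m)\ge s_m-\frac M{2\lambda}\|u^l-u^{m+1}\|^2\ge s_m-2^{-p}S(m,l).$$

Proposition 2, with $\frac12$ in place of $w$, now gives $S(i,k-1)\le6\cdot2^ph\le3\lambda$. Moreover,

$$s_{k-1}\le\operatorname{dist}(u^{k-1},\Omega_t)\le h+S/4\le\lambda+S/4.$$

Adding the bounds for $S(i,k-1)$, $s_{k-1}$ and $S(k,j)$, we get $S\le4\lambda+S/2$. This contradicts $S\ge Q\lambda>8\lambda$ and proves (2.17).

*Step 3: separation from the level set.* Under (2.15), we show that some unit vector $\nu$ satisfies

$$(\nu,v-u^i)\ge wS-w^p\|v-u^j\|\qquad\text{for all }v\in\Omega_t. \tag{2.18}$$

By (2.5) and (2.17), the compact convex set $\operatorname{co}(\Omega_t\cap B(u^j,R))$ is at distance at least $wS$ from $u^i$. So there is a unit vector $\nu$ with

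$$(\nu,v-u^i)\ge wS\qquad\text{for }v\in\Omega_t\cap B(u^j,R). \tag{2.19}$$

It remains to consider $v\in\Omega_t$ with $\|v-u^j\|>R$. Start with $v_0=v$. As long as $r_k=\|v_k-u^j\|>R$, let $v_{k+1}$ be a point of $\Omega_t$ nearest to $(u^j+v_k)/2$. By (2.5), Proposition 1, (2.14) and (2.16),

$$\Big\|v_{k+1}-\frac{u^j+v_k}2\Big\|\le\frac S4\Big(\frac{r_k}R\Big)^{1/2}=a_kr_k,\qquad a_k:=\frac S{4R}\Big(\frac R{r_k}\Big)^{1/2}\le\frac14.$$

Hence $r_k/4\le r_{k+1}\le3r_k/4$, and the process stops at an index $K$ with $R/4<r_K\le R$. The unit vectors $e_k=(v_k-u^j)/r_k$ satisfy $\|e_{k+1}-e_k\|\le4a_k$. Therefore

$$\|e_K-e_0\|\le\frac SR\sum_{l\ge0}\Big(\frac34\Big)^{l/2}\le\frac{8S}R.$$

By (2.19), $(\nu,v_K-u^j)\ge-\|u^j-u^i\|\ge-S$, so $(\nu,e_K)\ge-4S/R$. It follows that

$$(\nu,e_0)\ge-\frac{12S}R=-12Q^{-p-1}\ge-w^p.$$

Multiplying by $\|v-u^j\|$ and adding (2.19) for the point $u^j$, we obtain (2.18).

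*Step 4: the length bound.* Fix an index $J$. Starting from $j=J$, repeatedly replace $j$ by the largest $i<j$ with $S(i,j)\ge Q\lambda(f_j)$, as long as there is one. This produces indices $j_0<\dots<j_N=J$ such that consecutive pairs satisfy (2.15) and $S(0,j_0)<Q\lambda(\Delta)$.

By (2.18), the points $x_m=u^{j_m}$ and the numbers $L_m=S(j_m,j_{m+1})$ satisfy (2.9). Proposition 2 gives

$$S(0,J)\le Q\lambda(\Delta)+3w^{-p}D.$$

The right-hand side does not depend on $J$. □

REMARK 1. For bounded level sets, Theorem 1 contains Theorem 3 of [10], with the slope hypothesis there read as a lower bound for the subgradients of $f$, as in its proof. If $c_0=0$, the slope bound is constant and (1.2) holds. If $c_0>0$, one can take $\rho(t)=0$ and $d(t)$ proportional to $t$ near $0$. Step 1 also shows that $\rho(t)=O(t)$ is sufficient without any regularity of $d$.

We now show that (1.3) cannot be relaxed by any factor tending to infinity. The example is a convex radial function with shallow spiral grooves in a sequence of thin annuli. The iterates cannot cross the grooves, and so they are forced to turn.

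THEOREM 2. *Let $\rho$ and $d$ be nondecreasing, as above, and suppose that*

$$\int_0^\Delta\frac{dt}{d(t)}=\infty,\qquad\lim_{t\downarrow0}\frac{\rho(t)}{t+d(t)^2/t}=\infty. \tag{2.20}$$

*Then there is $f\in C^2(\mathbb R^2)$ with Lipschitz-continuous gradient such that:*

- *(i) Assumption A holds, $U^*$ is the closed unit disc, and $f$ has no stationary point outside $U^*$;*
- *(ii) for every proximal sequence with $u^0\notin U^*$, the set of accumulation points is the whole unit circle.*

*Proof.* Below, $C$ denotes absolute constants. The absolute constant $C_0$ is the one in (2.24); it does not depend on the choices made in Step 1.

*Step 1: levels and slopes.* For $k\ge0$ put

$$t_k=2^{-k}\Delta,\qquad d_k=\max\{d(t_k),t_k\},\qquad\lambda_k=t_k/d_k\le1.$$

By monotonicity of $d$ and (2.20), $\sum t_k/d(t_k)=\infty$, and hence $\sum\lambda_k=\infty$. Since $\rho$ is bounded, (2.20) also gives $d_k^2/t_k\to0$. The nonincreasing sequence $\bar\mu_k=(d_k\sqrt{t_k})^{1/2}$ therefore satisfies

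$$\bar\mu_k/d_k\to\infty,\qquad\bar\mu_k^2/t_k\to0,\qquad t_k/\bar\mu_k\le t_k^{1/4}.$$

Call $k$ *steady* if $\lambda_{k+1}\le2\lambda_k$. Along the steady indices,

$$d_k^2/t_k\le8d_{k+1}^2/t_{k+1}=o(\rho(t_{k+1})).$$

Choose successive disjoint integer intervals $K_j=\{p_j,\dots,q_j\}$, $j\ge3$, with $3\le\sum_{k\in K_j}\lambda_k\le4$. Take each $p_j$ so large that, for all $k\ge p_j$,

- $2^jd_k\le\bar\mu_k$;
- $\bar\mu_k\le2^{j-1}d_{q_{j-1}}$, if $j>3$;
- $C_04^jd_k^2/t_k\le\rho(t_{k+1})$, if $k$ is steady.

The non-steady indices of $K_j$ contribute at most $\frac12(\sum_{k\in K_j}\lambda_k+1)$ to $\sum_{k\in K_j}\lambda_k$. So the steady ones contribute at least $1$.

Define $\mu_k=8d_0$ for $-1\le k<p_3$, and

$$\mu_k=2^jd_k\quad(k\in K_j),\qquad\mu_k=\min\{\mu_{q_j},\bar\mu_k\}\quad(q_j<k<p_{j+1}).$$

This sequence is nonincreasing, and

$$\mu_k\ge d_k,\qquad\mu_k^2/t_k\to0,\qquad\sum_kt_k/\mu_k<\infty. \tag{2.21}$$

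For the last property, note that $K_j$ contributes at most $4\cdot2^{-j}$. The gap after $K_j$ contributes at most $t_{q_j}/\mu_{q_j}\le2^{-j}$ plus the corresponding terms of the convergent series $\sum t_k/\bar\mu_k$.

*Step 2: the radial part.* Take a smooth nondecreasing function $\zeta$ that vanishes on $(-\infty,0.9]$ and equals $1$ on $[0.95,\infty)$. Put

$$m(t)=\mu_k+(\mu_{k-1}-\mu_k)\zeta(t/t_k)\quad(t_{k+1}<t\le t_k),\qquad m(t)=\mu_0\quad(t>\Delta).$$

The function $m$ is smooth and nondecreasing on $(0,\infty)$. Use polar coordinates $(r,\vartheta)$. Let $F(r)=0$ for $r\le1$, and for $r>1$ define $F$ by

$$r=1+\int_0^{F(r)}\frac{ds}{m(s)}.$$

The integral converges by (2.21). Since $F'=m(F)$, the function $u\mapsto F(\|u\|)$ is convex.

We call $\{t_{k+1}<F\le t_k\}$ the *$k$-th shell*. On it,

$$\mu_k\le F'\le\mu_{k-1},\qquad0\le F''\le C\mu_{k-1}^2/t_k. \tag{2.22}$$

*Step 3: the grooves.* Call $k$ *active* if it is steady, belongs to some $K_j$, and the $k$-th shell lies in $\{r\le2\}$. The last requirement excludes only finitely many indices, so

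$$\sum_{k\text{ active}}\lambda_k=\infty. \tag{2.23}$$

Put $\varepsilon=10^{-4}$. Fix a smooth $\eta:\mathbb R\to[0,1]$ that vanishes outside $(0.6,0.8)$, equals $1$ on $[0.6+3\varepsilon,\,0.8-3\varepsilon]$, and satisfies $|\eta'|\le1/(2\varepsilon)$. For active $k$ define

$$\tau=\frac{F(r)}{t_k},\qquad N=\Big\lceil\frac{18}{\varepsilon\lambda_k}\Big\rceil,\qquad\psi=N\vartheta-\frac{3\tau}\varepsilon,\qquad g_k=\varepsilon t_k\,\eta(\tau)\sin\psi.$$

The function $g_k$ is single-valued because $N$ is an integer. Our example is

$$f=F+\sum_{k\text{ active}}g_k.$$

On the $k$-th shell we have $|f-F|\le\varepsilon t_k$ and $t_{k+1}<f\le t_k$.

For active $k$, put $\kappa=3/(\varepsilon N)$ and $\delta=t_k/\mu_k$. Then

$$\delta\le\lambda_k/8,\qquad\lambda_k/7\le\kappa\le\lambda_k/6.$$

In the zone $Z_k=\{0.5<\tau<0.9\}$, the function $\tau$ is affine in $r$ with slope $1/\delta$. Also $N\le C/\delta$, $\delta\le1$ and $1<r\le2$. Consequently, on $Z_k$,

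$$\frac3{\varepsilon\delta}\le\|\nabla\psi\|\le\frac C\delta,\qquad\|\nabla^2\psi\|\le\frac C\delta,\qquad\|\nabla g_k\|\le C\mu_k,\qquad\|\nabla^2g_k\|\le\frac{C_0\mu_k^2}{t_k}. \tag{2.24}$$

By (2.21), (2.22) and (2.24), the gradient and the Hessian of $f$ tend to zero as $r\downarrow1$. Thus $f\in C^2(\mathbb R^2)$. Its Hessian is bounded, since $F$ is affine for large $r$. The same estimates give

$$\|\nabla f(u)\|^2=o(f(u))\qquad\text{as }f(u)\downarrow0. \tag{2.25}$$

We check Assumption A; condition (i) is clear. If $t_{k+1}<t\le t_k$, then $\Omega_t$ lies in the disc $\{F\le t_k\}$. This disc meets the support of $g_l$ only for $l\ge k$, and

$$\|\nabla^2g_l\|\le\rho(t_{l+1})\le\rho(t)$$

by the choice of the $p_j$. As the radial part is convex, (ii) follows.

For (iii), consider on $Z_k$ the vector field $X=\partial_\tau+\kappa\,\partial_\vartheta$. Its Euclidean norm is at most $\delta+2\kappa\le3\kappa$, and $X\psi=0$. Hence

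$$Xf=t_k\big(1+\varepsilon\eta'(\tau)\sin\psi\big)\ge t_k/2,$$

and therefore

$$\|\nabla f\|\ge\frac{t_k}{6\kappa}\ge d_k\qquad\text{on }Z_k. \tag{2.26}$$

At the other points of this shell, and on inactive shells, $\|\nabla f\|=F'\ge d_k$. Finally, $\|\nabla f\|=\mu_0$ where $f>\Delta$. This proves statement (i) of the theorem.

*Step 4: the iterates.* Let $u^0\notin U^*$. We have

$$u^i=u^{i+1}+\chi_i^{-1}\nabla f(u^{i+1}). \tag{2.27}$$

Since $\nabla f=0$ on $U^*$, no iterate lies in $U^*$. By (2.6) and the slope bounds, $f_i\downarrow0$, so $\|u^i\|\to1$ and $s_i\to0$. Lipschitz continuity of $\nabla f$, together with (2.25) and (2.27), gives

$$f_i-f_{i+1}=O(\|\nabla f(u^{i+1})\|^2)=o(f_{i+1}). \tag{2.28}$$

Choose polar angles $\vartheta_i$ of $u^i$ with $|\vartheta_{i+1}-\vartheta_i|\le\pi$. Then $|\vartheta_{i+1}-\vartheta_i|\le2s_i$, because both points lie outside the unit disc. If $u^{i+1}$ lies in the support of no $g_k$, then (2.27) shows that $\vartheta_{i+1}=\vartheta_i$.

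Let $k$ be a large active index. By (2.28), the numbers $\phi_i=f_i/t_k$ pass through $[0.5,1]$ in steps smaller than $\varepsilon$. Let $i_1<i_2<i_3<i_4$ be the first indices at which $\phi_i$ is at most

$$0.8+2\varepsilon,\qquad0.8-5\varepsilon,\qquad0.6+6\varepsilon,\qquad0.6-2\varepsilon,$$

respectively. Write $\tau_i=\tau(u^i)$. For $i_1\le i\le i_4$ we have $|\phi_i-\tau_i|\le\varepsilon$, so these iterates lie in $Z_k$. Only iterates with $i_1<i<i_4$ can lie in the support of $g_k$.

By (2.6) and (2.26), $s_i\le12\kappa(\phi_i-\phi_{i+1})$ for $i_1\le i<i_4$. Since $\phi_{i_1}-\phi_{i_2}\le8\varepsilon$ and $\phi_{i_3}-\phi_{i_4}\le9\varepsilon$, we get

$$|\vartheta_{i_2}-\vartheta_{i_1}|+|\vartheta_{i_4}-\vartheta_{i_3}|\le408\,\varepsilon\kappa. \tag{2.29}$$

Next let $i_2\le i<i_3$, and put $\psi_i=N\vartheta_i-3\tau_i/\varepsilon$. Near $u^{i+1}$ we have $\eta=1$, so

$$\nabla f=t_k(\nabla\tau+\varepsilon\cos\psi\,\nabla\psi),\qquad\|\nabla\tau\|\le\frac\varepsilon3\|\nabla\psi\|.$$

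If $\cos\psi_{i+1}\ge\frac12$, it follows that at $u^{i+1}$

$$(\nabla f,\nabla\psi)\ge\frac{\varepsilon t_k}6\|\nabla\psi\|^2\ge\frac18\|\nabla f\|\,\|\nabla\psi\|. \tag{2.30}$$

Also $s_i\le C\mu_k/\underline\chi=o(\delta)$ as $k\to\infty$, by (2.21). Thus the segment $[u^{i+1},u^i]$ lies in $Z_k$, and $|\psi_{i+1}-\psi_i|\le\pi/3$ for large $k$. By (2.24), (2.27), (2.30) and Taylor's formula,

$$\cos\psi_{i+1}\ge\tfrac12\quad\Longrightarrow\quad\psi_i-\psi_{i+1}\ge\frac{3s_i}{8\varepsilon\delta}-\frac{Cs_i^2}\delta>0.$$

Hence $\psi_i\le2\pi l<\psi_{i+1}$ is impossible for any integer $l$, and so $\psi_{i_3}\le\psi_{i_2}+2\pi$. Since $\tau_{i_2}-\tau_{i_3}\ge0.2-14\varepsilon$, this means that

$$\vartheta_{i_3}-\vartheta_{i_2}\le\kappa\Big(\frac{2\pi\varepsilon}3-(\tau_{i_2}-\tau_{i_3})\Big)\le-\kappa(0.2-17\varepsilon).$$

Together with (2.29), we obtain

$$\vartheta_{i_4}-\vartheta_{i_1}\le-\kappa(0.2-425\varepsilon)\le-\lambda_k/70.$$

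The index ranges $[i_1,i_4]$ of different large active $k$ are disjoint, and between them the angle does not change. By (2.23), $\inf_i\vartheta_i=-\infty$. As $\vartheta_{i+1}-\vartheta_i\to0$ and $\|u^i\|\to1$, the accumulation points are exactly the points of the unit circle. □

The two theorems combine into a criterion.

THEOREM 3. *Let $n\ge2$, let $d$ be regular, and suppose that $\rho(t)/(t+d(t)^2/t)$ has a limit in $[0,\infty]$ as $t\downarrow0$. Then the following are equivalent:*

- *(a) for every $f$ on $\mathbb R^n$ satisfying Assumption A, every proximal sequence with $u^0\in\Omega_\Delta$ converges;*
- *(b) all these sequences have finite length;*
- *(c) at least one of (1.2) and (1.3) holds.*

*Proof.* Theorem 1 gives (c) ⇒ (b), and (b) ⇒ (a) is clear. If (c) fails, then (2.20) holds, and Theorem 2 contradicts (a) for $n=2$.

For $n>2$, use the function $f(u)+d(\Delta)\|z\|$ on $\mathbb R^2\times\mathbb R^{n-2}$, with $f$ from Theorem 2. It satisfies Assumption A, and problem (1.1) separates in $u$ and $z$. □

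EXAMPLE 1. Let $n\ge2$, $a,b\in\mathbb R$ and, for sufficiently small $\Delta$,

$$d(t)=t\ln^a(1/t),\qquad\rho(t)=t\ln^b(1/t).$$

By Theorem 3, Assumption A guarantees convergence if and only if

$$a>1\qquad\text{or}\qquad b\le\max\{0,2a\}.$$

The Kurdyka–Łojasiewicz condition accounts only for the half-plane $a>1$.

REMARK 2. With $d(t)=t$, Theorem 2 applies to every nondecreasing $\rho$ with $\rho(t)/t\to\infty$. Hence, when no information on the slope is available, the convexity hypothesis in Theorem 3 of [10] can be weakened to $\rho(t)=O(t)$ on bounded level sets, but to no such larger $\rho$.

The function of Theorem 2 also satisfies Assumption 2 of [10] with $K=\mathbb R^2$. Under that assumption it is shown there that the iterates approach the set of local minima. This cannot be strengthened to convergence, for any non-optimal starting point of our example.

## 3. Related ideas in nonconvex convergence theory

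Convergence of proximal sequences under a Łojasiewicz inequality was proved by Attouch and Bolte [3] and extended to general descent methods in [4]. A recent development for weakly convex functions is [17]. The case (1.2) of Theorem 1 belongs to this theory, and estimate (2.8) follows Bolte, Daniilidis, Ley and Mazet [6]. The same authors constructed a smooth convex function on the plane that violates the Kurdyka–Łojasiewicz inequality. Thus the second case of Theorem 1 cannot be reduced to the first.

Another line of work retains a form of monotonicity, for instance locally, as in Pennanen [15], or relative to the solution set, as in Brito, Lara and Yuan [7]. In our setting, (2.4) makes a step ending at level $t$ approach a minimizer when that minimizer is within distance $\sqrt{2t/\rho(t)}$. For $\rho(t)=O(t)$ this radius is bounded below, and convergence could be obtained by a local Fejér argument. When $\rho(t)/t\to\infty$ the radius tends to zero. The term $d(t)^2/t$ in (1.3) concerns this latter range.

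Finite length in the convex case comes from the theory of self-contracted curves, developed by Manselli and Pucci [11] and by Daniilidis, David, Durand-Cartagena and Lemenant [8]. The integration over directions in Proposition 2 is adapted from their mean width argument. Daniilidis, Deville and Durand-Cartagena [9] proved rectifiability under a relaxation of self-contractedness by a small, dimension-dependent amount. Proposition 2 allows the separating direction to be almost orthogonal to the step, with an error polynomial in the margin. This is what permits an arbitrary constant in (1.3). The approximate convexity of level sets used in Step 3 of Theorem 1 is related to Michael's paraconvexity [13].

Smooth functions with gradient trajectories spiralling towards a circle are classical; see Palis and de Melo [14] and Absil, Mahony and Andrews [2]. Likewise, it is known from the study of wiggly energies that small oscillations can redirect a gradient flow [1]. Theorem 2 uses both ideas. To our knowledge, what is new is that the defect of convexity and the slope can both be prescribed arbitrarily subject to (2.20), with divergence for all non-optimal starting points and all parameters in (1.1), and that Theorem 1 matches this range.

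Theorem 3 does not cover irregular $d$, or quotients $\rho(t)/(t+d(t)^2/t)$ that are unbounded without tending to infinity. We do not know the exact criterion in those cases.
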